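\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spn}{span}

\title{When Twice Is Enough: Gram--Schmidt Algorithms on Arbitrary Matrices Subject to Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Gram--Schmidt algorithms in which every orthogonalization pass is perturbed by Gaussian noise. The classical guarantee that ``twice is enough'' assumes that the input is numerically nonsingular. What remains true for an arbitrary \(m\times n\) matrix? We show that the answer changes at \(n=m^{1/2+o(1)}\). For \(n\le c\sqrt m\), two passes of classical or modified Gram--Schmidt give orthogonality at the noise level for every input. Beyond this scale, two classical passes fail on every matrix of sufficiently low numerical rank, and on identical columns they fail at column \((\pi/2+o(1))\sqrt m\). Two modified passes fail on some matrix with \(m^{1/2+\eta}\) columns, for every fixed \(\eta>0\). On that same matrix a single modified pass returns a basis whose condition number tends to \(1\), so reorthogonalization can be worse than no reorthogonalization. Three passes are enough for every matrix and every \(n\le m\). All statements hold with high probability over a wide range of small noise levels.
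\end{abstract}

\section{Introduction}
\subsection{History}
The stability theory of classical and modified Gram--Schmidt (CGS and MGS) rests on a hypothesis of the form \(c(m,n)\,u\,\kappa(A)<1\), where \(u\) is the unit roundoff. Under this hypothesis, MGS loses orthogonality in proportion to \(u\kappa(A)\) \cite{Bjorck,BP} and produces a well-conditioned basis \cite{GL}. If each column is orthogonalized twice, which gives the algorithms CGS2 and MGS2, orthogonality is retained to working accuracy \cite{Abdelmalek,GLR,GLRE}. This is the principle that twice is enough, which Parlett \cite{Parlett} attributes to Kahan. For singular input, the established approach is to add tests, further passes, or replacement vectors \cite{DGKS,Stewart}.

Experiments show that the unmodified algorithms behave very differently from one another when the hypothesis fails. Balabanov and Grigori \cite[Section 5.1]{BG} exhibit a numerically singular matrix on which CGS2 becomes unstable while a single pass of MGS degrades only moderately. Shao \cite{Shao} reports failures on rank-deficient input for a nonstandard inner product. On the other hand, random perturbations tend to move a matrix away from singularity \cite{SST,Dexter}. One might therefore hope that sufficiently random errors make the hypothesis unnecessary.

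Lotfi, Langou, and Meysami \cite{LLM} proposed a Gaussian model in order to understand why MGS remains useful outside the classical regime. In their process, noise is added to a vector that is exactly orthogonal to the previous columns. They bound the condition number by a product of one-step factors, given lower bounds on the ideal residual norms. An actual Gram--Schmidt pass does not produce such a vector, because it uses columns that have already lost some orthogonality. This feedback is the subject of the present paper.

\subsection{Overview}
We keep the isotropic noise and exact normalization of \cite{LLM}, and use the operators that the algorithms actually apply:
\[
\Pi_k=I-\sum_{i\le k}q_iq_i^T\quad\text{(CGS)},\qquad
\Pi_k=(I-q_kq_k^T)\cdots(I-q_1q_1^T)\quad\text{(MGS)}.
\]
Let \(A=[a_1,\dots,a_n]\in\R^{m\times n}\), \(n\le m\), be a fixed matrix with nonzero columns. The algorithm with \(p\) passes and noise level \(\sigma>0\) computes, for \(k=1,\dots,n\),
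\begin{equation}\label{model}
v_{k,0}=a_k,\qquad v_{k,j}=\Pi_{k-1}v_{k,j-1}+\sigma\|v_{k,j-1}\|_2\,y_{k,j}\quad(1\le j\le p),\qquad q_k=\frac{v_{k,p}}{\|v_{k,p}\|_2},
\end{equation}
where the \(y_{k,j}\sim N(0,I_m)\) are independent. The error of a pass is proportional to its input, and \(\sigma\sqrt m\) plays the role of the unit roundoff. Our main results determine when two passes are enough in this model.
\begin{enumerate}
\item If \(n\le c\sqrt m\), then CGS2 and MGS2 succeed on every matrix. With three passes, no restriction on \(n\) is needed (Theorem~\ref{thm:enough}).
\item On identical columns, CGS2 loses orthogonality at column \((\pi/2+o(1))\sqrt m\) (Theorem~\ref{thm:rankone}). It also does so on \emph{every} matrix of numerical rank \(r\) with at least \(Cr\sqrt m\log^2(1/\sigma)\) columns (Theorem~\ref{thm:lowrank}).
\item For every fixed \(\eta>0\), MGS2 loses orthogonality on some matrix with \(m^{1/2+\eta}\) columns (Theorem~\ref{thm:mgs2}). In contrast, one MGS pass gives \(\kappa(Q)=1+o(1)\) on every matrix with \(n=o(m)\) (Theorem~\ref{thm:one}).
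\end{enumerate}
In each negative result the loss of orthogonality exceeds \(1/2\), and the matrix is fixed before the noise is drawn. The failures are not breakdowns: the noise supplies a new independent direction at every step.

These are theorems about \eqref{model}, not about a particular floating-point system. The scale \(\sqrt m\) reflects the isotropy of the noise. Actual rounding errors can cause failure sooner, as they do in the experiment of \cite{BG}.

\subsection{Motivation and problem-solving strategy}
Suppose that the current loss of orthogonality is \(\delta\) and that the next column depends on the previous ones. After two passes, its component in their span can have size \(\delta^2\). Its component outside the span is noise, of size \(\sigma\sqrt m\). The new column can thus inherit an overlap \(\delta^2/(\sigma\sqrt m)\). Since \(\delta\) is proportional to \(\sigma\), this apparently second-order term is of first order in \(\sigma\).

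The issue is whether these terms accumulate. For CGS2 they contain the square of a symmetric matrix, and positivity leads to the equation \(h'=1+h^2\). For MGS2 the corresponding matrix is nearly nilpotent, and this positivity is absent. We instead construct an input that makes MGS2 perform a power iteration on its own matrix of errors.

\subsection{Paper organization}
Section~\ref{sec:notation} collects notation and Gaussian estimates, and Section~\ref{sec:column} describes the effect of one column. Sections~\ref{sec:one} and~\ref{sec:enough} prove the positive results. Sections~\ref{sec:cgs} and~\ref{sec:mgs} prove the failure of CGS2 and MGS2. Section~\ref{sec:summary} compares the algorithms.

\section{Notation}\label{sec:notation}
The norm \(\|\cdot\|\) is Euclidean or spectral, \(\|\cdot\|_F\) is the Frobenius norm, and \(e_k\) is a coordinate vector. Short vectors are padded with zeros when necessary. Since \eqref{model} is invariant under positive column scaling, we take \(\|a_k\|=1\). Put
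\[
\eps=\sigma\sqrt m,\qquad \nu=\sqrt{n+\log m}.
\]
We assume \(p\le3\) and, unless stated otherwise, \(\sigma\le1/m\).

Let \(A_k\) and \(Q_k\) consist of the first \(k\) input and output columns. Almost surely \(Q_k\) has full column rank. Let \(P_k\) be the orthogonal projector onto its span, let \(P_k^\perp=I-P_k\), and write
\[
\Delta_k=Q_k^TQ_k-I=U_k+U_k^T,\qquad \delta_k=\|\Delta_k\|,\qquad \omega_k=\|U_k\|,\qquad u_k=Q_{k-1}^Tq_k,
\]
where \(U_k\) is strictly upper triangular. Both \(\delta_k\) and \(\omega_k\) are nondecreasing. By dyadic splitting, taking the strictly upper triangular part of a matrix of order at most \(m\) increases its norm by a factor of at most \(\lceil\log_2m\rceil\). In particular,
\begin{equation}\label{trunc}
\delta_k/2\le\omega_k\le\lceil\log_2m\rceil\,\delta_k .
\end{equation}
Within step \(k\), we write \(v_j=v_{k,j}\), \(y_k=y_{k,1}\), \(y_k'=y_{k,2}\), and matrices without an index have index \(k-1\).

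\emph{With high probability} (w.h.p.) means with probability tending to \(1\) as \(m\to\infty\), uniformly over the stated \(A,n,\sigma\). We always take \(m\) large. The letters \(c,C\) denote positive constants, absolute unless stated otherwise. To work on an event means to intersect with it, not to condition on it. We use three standard facts.
\begin{itemize}
\item[(G1)] An \(M\times N\) standard Gaussian matrix, \(M\ge N\), has all singular values within \(\sqrt N+t\) of \(\sqrt M\) with probability at least \(1-2e^{-t^2/2}\) \cite[Theorem II.13]{DS}.
\item[(G2)] If \(g\) is a centered Gaussian vector and \(x\) is fixed, then \(\|x+g\|\) stochastically dominates \(\|g\|\) \cite{Anderson}.
\item[(G3)] If \(y\) is standard Gaussian and \(M\ne0\), then \(\mathbb P(\|x+My\|\le t\|M\|)\le t\). This follows by projecting onto a leading left singular vector of \(M\).
\end{itemize}

\section{Loss of Orthogonality Induced by Adding a Column}\label{sec:column}
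We begin with Ruhe's observation \cite{Ruhe} that a pass is a Jacobi or Gauss--Seidel step for the normal equations.

\begin{lm}[One pass]\label{lm:pass}
Omit the common index. Put \(S=I\) and \(K=\Delta\) for CGS, and put \(S=(I+U^T)^{-1}\) and \(K=US\) for MGS. Then
\[
\Pi=I-QSQ^T,\qquad P^\perp\Pi=P^\perp,\qquad Q^T\Pi=-KQ^T.
\]
If \(\delta\le1/2\), then the singular values of \(Q\) lie in \([\sqrt{1/2},\sqrt{3/2}]\), and
\[
\|\Pi\|\le1,\qquad \|K\|\le2\omega,\qquad \|Pv\|\le\sqrt2\,\|Q^Tv\|,\qquad \|\Pi v-v\|\le2\|Q^Tv\|.
\]
\end{lm}

\begin{proof}
The MGS coefficients \(r_j=q_j^T(v-\sum_{i<j}r_iq_i)\) solve \((I+U^T)r=Q^Tv\). This gives the formula for \(\Pi\), and then \(Q^T\Pi=(S^{-1}-I-\Delta)SQ^T=-KQ^T\). If \(\delta\le1/2\), then \(x^T(I+U^T)x\ge\frac34\|x\|^2\), so \(\|S\|\le4/3\). For MGS, \(\Pi\) is a product of orthogonal projectors. For CGS, it is symmetric with eigenvalues in \([-\frac12,1]\). The bounds follow.
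\end{proof}

Summing the passes gives an upper triangular \(R_k\), the leading block of \(R_n\), such that
\begin{equation}\label{qr}
Q_kR_k=A_k+\sigma F_k,\qquad F_ke_i=\sum_{j=1}^p\|v_{i,j-1}\|\,y_{i,j}.
\end{equation}
For \(p=2\), two applications of the lemma give
\begin{equation}\label{two}
\|v_2\|\,u_k=K^2Q^Ta_k-\sigma KQ^Ty_k+\sigma\|v_1\|\,Q^Ty_k'.
\end{equation}
Let \(G_j\) be the strictly upper triangular matrix whose \(k\)th column is \(Q_{k-1}^Ty_{k,j}\).

\begin{lm}[Typical noise]\label{lm:noise}
For any \(\sigma>0\), the following event \(\mathcal E\) holds w.h.p. For all \(k\) and \(j\),
\[
\bigl|\|y_{k,j}\|-\sqrt m\bigr|\le m^{1/4},\qquad \|[y_{1,j},\dots,y_{n,j}]\|\le3\sqrt m,\qquad \|v_{k,1}\|\ge\eps/2,
\]
and the leading \(k\times k\) block of \(G_j\) has norm at most \(4\nu\) whenever \(\delta_{k-1}\le1/2\).
\end{lm}

\begin{proof}
The displayed bounds follow from (G1), (G2), and a union bound. Let \(M_k\in\R^{n\times m}\) be \(\sqrt{2/3}\,Q_{k-1}^T\) padded with zero rows if \(\delta_{k-1}\le1/2\), and zero otherwise. Take auxiliary independent \(g_k\sim N(0,I_n)\). Each of the two matrices with columns
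\[
M_ky_{k,j}\pm(I-M_kM_k^T)^{1/2}g_k
\]
is standard Gaussian, since each column is \(N(0,I_n)\) given the past. By (G1), their average has norm at most \(2\sqrt n+2\sqrt{\log m}\le2\sqrt2\,\nu\) w.h.p. Multiply by \(\sqrt{3/2}\).
\end{proof}

On \(\mathcal E\), if \(p=2\) and \(\delta_k\le1/2\), then \(\|F_k\|\le9\sqrt m\) and
\begin{equation}\label{basic}
\|v_1\|\le2,\qquad \|P_k^\perp a_k\|\le6\eps,\qquad \|v_2\|\le\sqrt2\,\bigl(\|P_{k-1}^\perp a_k\|+6\eps\bigr).
\end{equation}
The last bound holds because \(\|P_{k-1}^\perp q_k\|\ge\sigma_{\min}(Q_k)\). The only property of \(\mathcal E\) used in \eqref{basic} is \(\|y_k\|,\|y_k'\|\le2\sqrt m\).

The next lemma bounds the final loss in terms of the vectors that enter the last pass.

\begin{lm}[The last pass]\label{lm:last}
Put \(\theta_j=\|Q_{j-1}^Tv_{j,p-1}\|/\|v_{j,p-1}\|\). On \(\mathcal E\), if \(\delta_{k-1}\le1/2\) and \(\theta_j\le1/8\) for \(j\le k\), then
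\[
\omega_k\le12\sigma\nu\exp\Bigl(16\sum_{j\le k}\theta_j^2\Bigr).
\]
\end{lm}

\begin{proof}
Let \(\alpha_j=\|v_{j,p-1}\|/\|v_{j,p}\|\). Lemma~\ref{lm:pass} gives \(|\alpha_j^{-1}-1|\le2\theta_j+2\eps\), so \(\alpha_j\le2\). It also gives
\[
u_j=\alpha_j(\sigma Q_{j-1}^Ty_{j,p}+x_j),\qquad \|x_j\|\le2\omega_{j-1}\theta_j.
\]
Bound the matrix with columns \(x_j\) by its Frobenius norm. For every \(i\le k\), this yields
\(\omega_i^2\le128\sigma^2\nu^2+32\sum_{j\le i}\theta_j^2\omega_{j-1}^2\).
The discrete Gronwall inequality completes the proof.
\end{proof}

\section{One Pass Subject to Gaussian Noise}\label{sec:one}
We first show that one MGS pass needs no hypothesis on \(\kappa(A)\). The proof uses an identity of Bj\"orck \cite{Bjorck}, and the result is the benchmark for MGS2 in Section~\ref{sec:mgs}.

\begin{thm}[One MGS pass]\label{thm:one}
Apply MGS with \(p=1\) and any \(\sigma>0\) to any \(A\).
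\begin{enumerate}
\item If \(n\le cm\), then \(\delta_n\le24\nu/\sqrt m\) w.h.p.
\item For all \(n\le m\) and \(0<\alpha<1\), we have \(\kappa(Q_n)\le11n^2\alpha^{-3/2}\) with probability at least \(1-\alpha\).
\item If \(n\le cm\) and \(\sigma\le1/m\), then running the algorithm again on its output gives a loss of orthogonality of at most \(24\sigma\nu\) w.h.p.
\end{enumerate}
\end{thm}

\begin{proof}
The last column of \(R_k\) is \((SQ^Ta_k,\|v_1\|)\), and \(\|v_1\|u_k=-USQ^Ta_k+\sigma Q^Ty_k\). Hence \(U_kR_k=\sigma G\), where \(G\) is the leading \(k\times k\) block of \(G_1\). Put \(t=\sigma\|G\|/\sigma_{\min}(Q_kR_k)\). For a unit vector \(x\),
\[
\bigl|\|Q_kx\|^2-1\bigr|=2\sigma|x^TGR_k^{-1}x|\le2t\|Q_kx\|.
\]
Thus the singular values of \(Q_k\) lie in \([(1+2t)^{-1},1+2t]\), and \(\delta_k\le3t\le1/2\) if \(t\le1/6\).

Here \(F_n\) is standard Gaussian. For the first claim, project \eqref{qr} onto \(\spn(A)^\perp\). By (G1), w.h.p. \(\sigma_{\min}(Q_kR_k)\ge\eps/2\) for all \(k\). On \(\mathcal E\), induction on \(k\) then gives \(t\le8\nu/\sqrt m\le1/6\). For the third claim, condition on a successful first run. In the second run \(\sigma_{\min}(Q_kR_k)\ge\sqrt{1/2}-3\eps\ge1/2\), so the same induction gives \(t\le8\sigma\nu\).

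For the second claim, \(\mathbb E\|G_1\|_F^2\le n^2/2\), so \(\mathbb P(\|G_1\|>n/\sqrt\alpha)\le\alpha/2\). By \cite[Theorem 3.3]{SST}, an \(n\times n\) matrix with arbitrary mean and independent \(N(0,\sigma^2)\) perturbations has smallest singular value below \(\sigma x\) with probability at most \(2.35x\sqrt n\). Apply this to the first \(n\) rows of \(A+\sigma F_n\), with \(x=\alpha/(5\sqrt n)\). With probability at least \(1-\alpha\), we get \(t\le5(n/\alpha)^{3/2}\). Finally, \(\kappa(Q_n)\le\sqrt n(1+2t)\).
\end{proof}

\section{Two and Three Passes Subject to Gaussian Noise}\label{sec:enough}
Lemma~\ref{lm:last} gives both positive results for reorthogonalization.

\begin{thm}[When the passes are enough]\label{thm:enough}
Apply CGS or MGS to any \(A\). Assume either that \(p=2\) and \(n\le c\sqrt m\), or that \(p=3\) and \(\sigma\le m^{-5}\). Then w.h.p.
\[
\|I-Q_n^TQ_n\|\le26\,\sigma\sqrt{n+\log m}.
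\]
\end{thm}

\begin{proof}
Work on \(\mathcal E\). We prove \(\omega_k\le13\sigma\nu\) by induction. If this holds for \(k-1\), then \(\delta_{k-1}\le1/2\) and
\begin{equation}\label{shrink}
\|Q^Tv_j\|\le(\|K\|\|Q\|+4\sigma\nu)\|v_{j-1}\|\le36\sigma\nu\|v_{j-1}\|.
\end{equation}
By Lemma~\ref{lm:last}, it suffices to show \(\sum_{j\le k}\theta_j^2\le1/256\).

If \(p=2\), then \(\|v_1\|\ge\eps/2\) gives \(\theta_k\le72\nu/\sqrt m\). The sum is at most \(72^2n\nu^2/m\), which is small enough for a suitable \(c\).

If \(p=3\), then (G3) shows that w.h.p. \(\|P^\perp v_1\|\ge\sigma/m^2\) at every step. By \eqref{shrink}, \(\|Pv_1\|\le51\sigma\nu\), so \(\|v_1\|\le m^3\|P^\perp v_1\|\). Therefore
\[
\|v_2\|\ge\|P^\perp v_1\|-2\eps\|v_1\|\ge\|v_1\|/(2m^3).
\]
Now \eqref{shrink} gives \(\theta_k\le72\sigma\nu m^3=O(m^{-3/2})\), and the sum tends to zero.
\end{proof}

The next two sections show that the exponent \(1/2\) in the two-pass case cannot be increased for either algorithm.

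\section{Failure of Classical Gram--Schmidt with Two Passes}\label{sec:cgs}
For CGS2, the quadratic term in \eqref{two} has a definite sign in the direction of the input.

\begin{lm}[Positive feedback]\label{lm:feedback}
At step \(k\) of CGS2, write \(a_k=Qw+f\) and \(g=\Delta w\). Then
\begin{align}
Q^Tv_1&=-(I+\Delta)g-\Delta Q^Tf+\sigma Q^Ty_k,\label{fb1}\\
\|v_2\|\,w^Tu_k&=g^T(I+\Delta)g+g^T\Delta Q^Tf-\sigma(Qg)^Ty_k+\sigma\|v_1\|(Qw)^Ty_k'.\label{fb2}
\end{align}
On \(\mathcal E\), if \(\delta_k\le1/2\) and
\begin{equation}\label{hyp}
\|f\|\le2\eps,\qquad \|\Delta Q^Tf\|\le\tfrac18\|g\|,\qquad \sigma|(Qg)^Ty_k|\le\tfrac18\|g\|^2,\qquad (Qw)^Ty_k'\ge0,
\end{equation}
then \(w^Tu_k\ge\|g\|^2/(48\eps)\).
\end{lm}

\begin{proof}
Substitute \(Q^Ta_k=(I+\Delta)w+Q^Tf\) in Lemma~\ref{lm:pass} and in \eqref{two}. Under \eqref{hyp}, the right side of \eqref{fb2} is at least \(\|g\|^2/4\), while \(\|v_2\|\le12\eps\) by \eqref{basic}.
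\end{proof}

In each application, \(w\) is determined before step \(k\). Consequently, w.h.p. \(|(Qg)^Ty_k|\le\|Qg\|\log m\) at every step, and the third condition in \eqref{hyp} holds whenever \(\|g\|\ge\sigma m^{1/4}\). The fourth condition has conditional probability at least \(1/2\).

\subsection{The threshold for identical columns}
For identical columns the feedback can be followed precisely.

\begin{thm}[Sharp threshold]\label{thm:rankone}
Apply CGS2 to \(n\ge2\sqrt m\) identical columns, and assume \(\log\log(1/\sigma)\le m^{1/3}\). For fixed \(0<t<\pi/2\) and \(k=\lfloor t\sqrt m\rfloor\), w.h.p.
\[
\sum_{j=2}^k(q_1^Tq_j)^2=\sigma^2\sqrt m\,(\tan t+o(1)),\qquad \delta_k\le C_t\,\sigma m^{1/4}.
\]
For fixed \(\eta>0\), w.h.p. \(\delta_k>1/2\) for all \(k\ge(\pi/2+\eta)\sqrt m\).
\end{thm}

\begin{proof}
Let \(a\) be the common column. Put
\[
s_k=q_1^Tq_k/\sigma,\qquad h_k=\sum_{j=2}^ks_j^2=\|\Delta_ke_1\|^2/\sigma^2,\qquad \zeta_k=q_1^Ty_k'.
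\]
For \(k\ge2\), \(\zeta_k\) is standard normal given the past. Work on \(\mathcal E\) and on the high-probability events \(|\zeta_k|\le\log m\) and \(\|y_1+\dots+y_k\|\le2\sqrt{km}\) for all \(k\).

\emph{Before the threshold.} Consider the steps \(2\le k\le t\sqrt m\) for which \(h_{k-1}\le(1+\tan t)\sqrt m\). Implied constants in this part may depend on \(t\). Use Lemma~\ref{lm:feedback} with \(w=e_1\) and \(f=a-q_1\), so that \(\|f\|\le12\eps\). If \(\delta_{k-1}\le m^{-1/2}\), then \eqref{fb1} gives \(\|Q^Tv_1\|=O(\sigma m^{1/4})\), and hence \(\theta_k=O(m^{-1/4})\). Apply Lemma~\ref{lm:last} to the first \(\lfloor2\sqrt m\rfloor\) columns, for which \(\nu=O(m^{1/4})\). It gives \(\delta_k=O(\sigma m^{1/4})\le m^{-1/2}\). By induction these bounds hold at all the steps considered.

Since \(P^\perp v_1=P^\perp a+\sigma P^\perp y_k\), it follows that
\[
\|v_1\|=\eps(1+O(m^{-1/4}))+O(\|P^\perp a\|),\qquad \|v_2\|=\|v_1\|(1+O(m^{-1/4})).
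\]
In particular \(\|v_1\|=O(\eps)\). Averaging the columns of \eqref{qr} now gives
\begin{equation}\label{avg}
\|P_k^\perp a\|\le2\eps/\sqrt k+4\eps/k+O(\eps^2).
\end{equation}
Thus \(\|v_1\|\) and \(\|v_2\|\) are both \(\eps(1+O(k^{-1/2}))\), and both are at least \(\eps/3\). Equation \eqref{fb2} becomes
\[
s_k=h_{k-1}/\sqrt m+\zeta_k+O(k^{-1/2}\log m).
\]
Square and sum. The error terms contribute \(O(m^{1/4}\log^2m)\). The stopped martingale with increments \(\zeta_k^2-1+2\zeta_kh_{k-1}/\sqrt m\) has variance \(O(\sqrt m)\). By Doob's inequality, w.h.p. and uniformly in \(k\),
\[
\frac{h_k}{\sqrt m}=\frac1{\sqrt m}\sum_{j=2}^k\Bigl(1+\frac{h_{j-1}^2}{m}\Bigr)+o(1).
\]
Gronwall's inequality gives \(h_k/\sqrt m=\tan(k/\sqrt m)+o(1)\). The restriction on \(h_{k-1}\) is therefore never reached, and the first claim follows.

\emph{After the threshold.} We may assume \(\eta<0.4\). Take \(t\) with \(\tan t\ge600\), and put \(k_0=\lfloor t\sqrt m\rfloor\). Now define \(w\) by \(Q_{k_0}w=P_{k_0}a\), and let \(f=P_{k_0}^\perp a\). Then \(\|w-e_1\|\le17\eps\), and \(\|f\|\le3\sigma m^{1/4}\) by \eqref{avg}. Hence
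\[
\|\Delta_{k_0}w\|^2=\sigma^2\sqrt m(\tan t+o(1)),\qquad
\|\Delta_kw\|^2=\|\Delta_{k-1}w\|^2+(w^Tu_k)^2\quad(k>k_0).
\]
As long as \(\delta_k\le1/2\), the first three conditions in \eqref{hyp} hold. The quantity \(z_k=\|\Delta_kw\|^2/(48\eps)^2\) is nondecreasing, and
\[
z_k\ge z_{k-1}+z_{k-1}^2\qquad\text{whenever }(Qw)^Ty_k'\ge0.
\]
This iteration doubles \(z\) in at most \(\lceil1/z\rceil\) steps, and each step at least squares it. Since \(z_{k_0}\ge c\tan t/\sqrt m\), it exceeds \(\sigma^{-2}\) after at most \(C(\sqrt m/\tan t+\log\log(1/\sigma))\) such steps. That is incompatible with \(\delta_k\le1/2\). W.h.p. the sign condition holds at more than \(\eta\sqrt m/3\) of the \(\lfloor\eta\sqrt m\rfloor\) steps after \(k_0\). Taking \(t\) sufficiently close to \(\pi/2\) proves the second claim.
\end{proof}

To leading order, the threshold does not depend on \(\sigma\). Increasing the precision therefore does almost nothing to postpone the failure.

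\subsection{Arbitrary matrices of low numerical rank}
The failure does not require any special structure. To follow a changing input direction, we use a log-determinant potential of the kind familiar from online regression \cite{APS}.

\begin{thm}[Failure on every matrix of low numerical rank]\label{thm:lowrank}
Suppose that \(A\) is within \(\eps\), in spectral norm, of a matrix of rank at most \(r\), where \(r\ge1\). If \(n\ge Cr\sqrt m\log^2(1/\sigma)\), then w.h.p. CGS2 gives \(\|I-Q_n^TQ_n\|_F>1/2\).
\end{thm}

\begin{proof}
Use a truncated singular value decomposition to write \(A=B+Z\), with \(\operatorname{rank}B\le r\), \(\|B\|\le\sqrt m\), and \(\|Z\|\le\eps\). Denote the columns by \(b_k\) and \(z_k\), and put \(\ell=\log(1/\sigma)\ge\log m\). We work on \(\mathcal E\cap\{\|\Delta_n\|_F\le1/2\}\) and reach a contradiction outside an event of probability \(o(1)\).

\emph{Step 1: many columns are predictable.} Let \(L=6000\lceil\sqrt m\rceil\), and divide the indices into \(\lfloor n/L\rfloor\) windows \((j,j+L]\). For \(k\) in such a window, put
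\[
\lambda_k=\min_\xi\bigl(\|\xi\|^2+\eps^{-2}\|b_k-B_j\xi\|^2\bigr)=b_k^T(\eps^2I+B_jB_j^T)^{-1}b_k,
\]
and let \(\xi_k\) be the minimizer. The window multiplies \(\det(I+\eps^{-2}B_jB_j^T)\) by at least \(1+\sum_k\lambda_k\). This determinant never exceeds \((1+\sigma^{-2})^r\le e^{3r\ell}\). Thus \(\sum_k\lambda_k\le1\) in at least half of the windows. The second half of each such window has at least \(L/4\) indices with \(\lambda_k\le4/L\). These indices form a deterministic set \(\mathcal K\) with \(|\mathcal K|\ge n/16\).

For \(k\in\mathcal K\), put \(w_k=R_j\xi_k\) and \(g_k=\Delta_{k-1}w_k\). By \eqref{qr} and \(\|Z+\sigma F_n\|\le10\eps\),
\[
a_k=Q_jw_k+z_k+f_k',\qquad \|f_k'\|\le22\eps/\sqrt L\le\sigma\sqrt L/256.
\]
In particular, \(\|z_k+f_k'\|\le2\eps\) and \(\|Q_jw_k\|\ge1/2\).

\emph{Step 2: the noise makes \(g_k\) large.} For \(i\) in the first half of the window,
\[
(g_k)_i=q_i^TQ_jw_k=\sigma\frac{\|v_{i,1}\|}{\|v_{i,2}\|}\bigl(\mu_{ik}+(Q_jw_k)^Ty_i'\bigr),
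\]
where \(\mu_{ik}\) is determined before \(y_i'\) is drawn. The ratio of norms is at least \(1/2\). By (G2), the last factor has modulus at least \(\|Q_jw_k\|/2\) with conditional probability greater than \(0.6\). By Azuma's inequality and a union bound, w.h.p. this happens for at least \(L/4\) indices \(i\), for every \(k\in\mathcal K\). Hence \(\|g_k\|\ge\sigma\sqrt L/16\).

\emph{Step 3: feedback occurs often.} Let \(X\) be the strictly upper triangular part of \(Q_n^TZ\), so that \(\|X\|\le C\eps\log m\). The vector \(\Delta_{k-1}Q_{k-1}^Tz_k\) is part of the \(k\)th column of \(\Delta_nX\). Therefore
\[
\sum_k\|\Delta_{k-1}Q_{k-1}^Tz_k\|^2\le C\eps^2\log^2m.
\]
At most \(C\sqrt m\log^2m\le n/100\) of these norms exceed \(\sigma\sqrt L/256\). Also, w.h.p. \((Q_jw_k)^Ty_k'\ge0\) for at least a third of the indices in \(\mathcal K\). Thus \eqref{hyp} holds, and
\begin{equation}\label{often}
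w_k^Tu_k\ge\|g_k\|^2/(48\eps),
\end{equation}
for at least \(n/100\) indices \(k\in\mathcal K\).

\emph{Step 4: feedback cannot occur often.} Put \(\Omega_k=\Delta_kR_k\) and \(\Phi_k=\log\det(I+\eps^{-2}\Omega_k^T\Omega_k)\). The first \(k-1\) columns of \(\Omega_k\) consist of \(\Omega_{k-1}\) with the row \(u_k^TR_{k-1}\) appended. Deleting a column cannot increase the determinant. The rank-one update formula and Cauchy--Schwarz therefore give, for every \(\xi\ne0\),
\[
\Phi_k-\Phi_{k-1}\ge\log\Bigl(1+\frac{(u_k^TR_{k-1}\xi)^2}{\eps^2\|\xi\|^2+\|\Omega_{k-1}\xi\|^2}\Bigr).
\]
For \(\xi=\xi_k\), we have \(\Omega_{k-1}\xi_k=g_k\) and \(\eps^2\|\xi_k\|^2\le\|g_k\|^2\). By \eqref{often}, at least \(n/100\) increments exceed \(c/\sqrt m\). Hence \(\Phi_n\ge cn/\sqrt m\).

On the other hand, \(\Omega_n=\Delta_nQ_n^\dagger(B+Z+\sigma F_n)\) has norm at most \(\sqrt m\), and it is within \(8\eps\) in Frobenius norm of a matrix of rank at most \(r\). Thus \(\Phi_n\le3r\ell+64\). This contradicts the lower bound on \(n\).
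\end{proof}

\section{Failure of Modified Gram--Schmidt with Two Passes}\label{sec:mgs}
The construction for MGS2 has two stages. The first raises \(\omega_k\) above \(\sigma m^{14}\). The second turns any loss of that size into a loss exceeding \(1/2\).

\subsection{A power iteration on the error matrix}
We need to know that powers of a triangular Gaussian matrix cannot be cancelled by lower-order terms. The proof uses Gaussian conditioning as in \cite{Bolthausen}.

\begin{lm}[Triangular Krylov growth]\label{lm:krylov}
Let \(n_0=(D+1)n_1\). Let \(N\in\R^{n_0\times n_0}\) be strictly upper triangular with independent standard normal entries above the diagonal, and let \(x\sim N(0,I_{n_0})\) be independent of it. Let \(\Xi\subset\R^{n_0}\) be a fixed set with \((D+1)(|\Xi|+1)\le n_1/2\), and put
\[
\mathcal X_t=\spn\{N^j\xi:\xi\in\Xi,\ 0\le j\le D\}+\spn\{N^jx:0\le j<t\}.
\]
With probability at least \(1-(D+1)e^{-cn_1}\), we have \(\operatorname{dist}(N^Dx,\mathcal X_D)\ge(\sqrt{n_1}/2)^{D+1}\).
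\end{lm}

\begin{proof}
Divide the coordinates into intervals \(I_0,\dots,I_D\) of length \(n_1\), numbered from last to first. Let \(\tau_t\) be the distance between the restrictions of \(N^tx\) and \(\mathcal X_t\) to \(I_t\). Reveal \(N\) through matrix--vector products. First compute all the \(N^j\xi\), then reveal \(x\), and then compute \(Nx,N^2x,\dots\). Given the products so far, the rows of \(N\) remain independent. Row \(i\) is its conditional mean plus a standard Gaussian vector in the orthogonal complement of the previous arguments, restricted to the coordinates after \(i\).

When \(N\) is applied to \(N^tx\), all previous arguments lie in \(\mathcal X_t\). The entries of the result in \(I_{t+1}\) are therefore conditionally independent Gaussians with variances at least \(\tau_t^2\). The space \(\mathcal X_{t+1}\) is already known and has dimension at most \(n_1/2\). By (G2), \(\tau_{t+1}^2\) conditionally dominates \(\tau_t^2\chi^2_{\lceil n_1/2\rceil}\). Likewise, \(\tau_0^2\) dominates \(\chi^2_{\lceil n_1/2\rceil}\). Such a variable is at least \(n_1/4\) with probability at least \(1-e^{-cn_1}\). The required distance is at least \(\tau_D\).
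\end{proof}

Fix \(0<\eta\le1/10\) and an integer \(D>60/\eta\). Put
\[
b=\lceil\sqrt m\rceil,\qquad n_1=\lceil m^{(1+\eta)/2}\rceil,\qquad n_0=(D+1)n_1,\qquad n_2=n_0+2bD.
\]
Set \(a_k=e_k\) for \(k\le n_0\). Divide \((n_0,n_2]\) into \(D\) consecutive blocks of length \(2b\). Let \(k_t\) be the first index of block \(t\), let \(J_t\) be the set of its other indices, and let \(J_t^+\) be its second half. Define
\[
s_1=e_{k_1},\qquad s_{t+1}=\frac1{\sqrt b}\sum_{k\in J_t^+}e_k,\qquad
a_k=\begin{cases}s_t,&k\text{ in the first half of block }t,\\ \sqrt{1-16\eps^2}\,s_t+4\eps e_k,&k\in J_t^+.\end{cases}
\]
The first \(n_0\) columns create a triangular Gaussian matrix of errors. Each block multiplies the errors of the preceding block by this matrix. The small terms \(4\eps e_k\) make the computed vectors of a block correlate with the input of the next one.

\begin{prp}[Initial growth]\label{prp:seed}
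There is \(C_\eta\) such that, for \(\sigma\le m^{-C_\eta}\), MGS2 applied to these columns gives \(\omega_{n_2}>\sigma m^{14}\) w.h.p.
\end{prp}

\begin{proof}
Take \(n=n_2\le m^{0.6}\), and work on \(\mathcal E\cap\{\omega_{n_2}\le\sigma m^{14}\}\). Write \(X\approx X'\) if \(\|X-X'\|\le\sigma m^{C'}\), where \(C'\) depends only on \(\eta\). We will multiply such errors by powers of \(m\) only \(O(D)\) times in succession. We choose \(C_\eta\) last, so that all these errors are at most \(1/m\).

Put \(V=U_{n_2}/\sigma\), and let \(H\) extract the first \(n_0\) coordinates of a vector. At every step, \(K/\sigma\approx U/\sigma\) and \(Q^Tv_1\approx0\). Hence \(v_2\approx v_1\approx P^\perp a_k\).

\emph{Step 1: the columns with large residuals.} For \(k\le k_1\), the matrix \(Z=A_{k-1}+\sigma F_{k-1}\) satisfies \(\sigma_{\min}(Z)\ge1/2\) and \(\|Z^Te_k\|\le9\eps\). Thus \(P_{k-1}e_k\approx0\) and \(q_k\approx e_k\).

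Now let \(k=k_t\), with \(Z\) defined in the same way. The rows of \(A\) after row \(n_2\) vanish. By (G1), w.h.p. the corresponding rows of the matrix of all \(2n_2\) noise vectors have smallest singular value at least \(\sqrt m/2\). So for every \(\xi\), the part of \(Z\xi\) in these rows has norm at least \(\eps\|\xi\|/2\). Also, \(\|Z^Ts_t\|\le4\eps+9\eps\). Taking \(Z\xi=Ps_t\) gives \(1-\|P^\perp s_t\|^2\le26\|P^\perp s_t\|\), so \(\|P^\perp s_t\|\ge1/27\). Equation \eqref{two} now gives
\begin{equation}\label{new}
Ve_k\approx Q_{k-1}^Ty_k'\qquad\text{for }k\le n_0\text{ and for }k=k_1,\dots,k_D.
\end{equation}
In particular, the leading \(n_0\times n_0\) block of \(V\) is \(\approx N\), where \(N\) is strictly upper triangular with entries \(N_{ik}=(y_k')_i\).

\emph{Step 2: the remaining columns.} For \(k\in J_t\), we have \(\|P^\perp a_k\|\le10\eps\) by \eqref{basic}, so \(v_1\approx0\). By (G2), w.h.p. \(\|P^\perp(a_k+\sigma y_k)\|\ge\eps/2\) for all such \(k\). With \(\rho_k=\|v_2\|/\sigma\), it follows that
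\begin{equation}\label{qk}
\sqrt m/3\le\rho_k\le23\sqrt m,\qquad q_k\approx\frac{P^\perp(a_k+\sigma y_k)}{\sigma\rho_k}.
\end{equation}
Put \(z_t=Q_{k_t}^Ts_t\). Then \(Hz_t\approx0\). Since \(a_k\approx s_t\approx P_{k_t}s_t\), we also have \(Q_{k-1}^Ta_k\approx z_t\). Dividing \eqref{two} by \(\sigma^2\) gives
\begin{equation}\label{rec}
\rho_kVe_k\approx V^2z_t-VQ_{k-1}^Ty_k+(\|v_1\|/\sigma)\,Q_{k-1}^Ty_k',\qquad k\in J_t,
\end{equation}
where \(\|v_1\|/\sigma\) is bounded by a power of \(m\).

\emph{Step 3: consecutive blocks are coupled.} The first \(k-1\) input columns lie in \(E=\spn(e_1,\dots,e_{k-1})\). The law of \(P_{k-1}\) is therefore invariant under rotations of \(E^\perp\). Given unit vectors \(s\in E^\perp\) and \(s'\in E\), we may thus treat \(s\) as uniform on the sphere of \(E^\perp\) and independent of \(P_{k-1}\). With probability at least \(1-m^{-2}\),
\begin{equation}\label{rot}
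\|P_{k-1}s\|^2\le Cn_2/m,\qquad |s^TP_{k-1}s'|\le(\log m)/\sqrt m.
\end{equation}
Let \(k\in J_t^+\). Split \(s_{t+1}\) along \(E\) and \(E^\perp\). Then \eqref{rot} gives \(s_{t+1}^TP^\perp e_k=(1+o(1))/\sqrt b\). Averaging the columns of \eqref{qr} over \(J_t\setminus J_t^+\), where \(v_1\approx0\), gives \(\|P^\perp s_t\|\le2\eps/\sqrt b\). Moreover, \(|s_{t+1}^TP^\perp y_k|\le\log m\). These bounds hold simultaneously w.h.p., and \eqref{qk} yields
\[
(z_{t+1})_k=q_k^Ts_{t+1}\ge\frac1{24\sqrt b},\qquad k\in J_t^+.
\]
By \eqref{rot}, the part of \(z_{t+1}\) preceding \(J_t^+\) has norm \(o(1)\).

Define \(d_t\), supported on \(J_t\), by the triangular system
\begin{equation}\label{dsys}
\rho_k(d_t)_k+\sum_{i\in J_t,\ i<k}(q_i^Ty_k)(d_t)_i=1,\qquad k\in J_t.
\end{equation}
On \(\mathcal E\), the off-diagonal part has norm at most \(4\nu=o(\sqrt m)\). The inverse of the system therefore has norm \(O(m^{-1/2})\), and \(d_t\) differs from \((1/\rho_k)_{k\in J_t}\) by \(o(\sqrt{b/m})\) in norm. Consequently,
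\begin{equation}\label{gain}
\|d_t\|\ge c\sqrt{b/m},\qquad \gamma_t:=d_t^Tz_{t+1}\ge c\sqrt{b/m}\quad(t<D).
\end{equation}

\emph{Step 4: isolating the highest power.} Apply Lemma~\ref{lm:krylov} with
\[
x=Hy_{k_1}',\qquad \Xi=\{Hy_k,Hy_k':k_1<k\le n_2\}.
\]
The objects \(N\), \(x\), and \(\Xi\) are independent, and \(|\Xi|=o(n_1)\). W.h.p. there is a unit vector \(\phi\perp\mathcal X_D\) with
\[
\Gamma:=\phi^TN^Dx\ge(\sqrt{n_1}/2)^{D+1}.
\]
For \(0\le j\le D\), define \(\beta_j\in\R^{n_2}\) by \((\beta_j)_k=\phi^TN^jHVe_k\) for \(k>n_0\), and by zero otherwise. For every \(w\) of polynomially bounded norm,
\begin{equation}\label{shift}
\phi^TN^jHVw\approx\phi^TN^{j+1}Hw+\beta_j^Tw.
\end{equation}
By \eqref{new}, \((\beta_j)_{k_t}\approx0\), with the single exception \((\beta_D)_{k_1}\approx\Gamma\). Put \(\Gamma_t=\Gamma\gamma_1\cdots\gamma_{t-1}\). We claim that, on the coordinates \(J_t\),
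\begin{equation}\label{claim}
\beta_j\approx0\quad(j<D-t),\qquad \beta_{D-t}\approx\Gamma_td_t.
\end{equation}
Assume this for the earlier blocks, and let \(j\le D-t\). Then \(\beta_j\approx0\) on the coordinates up to \(k_t\), which contain the supports of \(z_t\) and \(Vz_t\). Two applications of \eqref{shift} give
\(\phi^TN^jHV^2z_t\approx\beta_{j+1}^Tz_t\).
Now apply \(\phi^TN^jH\) to \eqref{rec}. We have \(HQ_{k-1}^Ty_k\approx Hy_k\) and \(HQ_{k-1}^Ty_k'\approx Hy_k'\), and \(\phi\perp\mathcal X_D\) removes the terms containing these vectors. What remains is
\[
\rho_k(\beta_j)_k+\sum_{i\in J_t,\ i<k}(q_i^Ty_k)(\beta_j)_i\approx\beta_{j+1}^Tz_t,\qquad k\in J_t.
\]
If \(j<D-t\), the right side is \(\approx0\). If \(j=D-t\), it is \(\approx\Gamma\) for \(t=1\), because \((z_1)_{k_1}\approx1\), and it is \(\approx\Gamma_{t-1}d_{t-1}^Tz_t=\Gamma_t\) for \(t>1\). Comparison with \eqref{dsys} proves \eqref{claim}.

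Taking \(t=D\) and using \eqref{gain}, we obtain
\[
m^{14}\ge\|V\|\ge\|\beta_0\|\ge\Gamma_D\|d_D\|-1\ge\bigl(c\sqrt{n_1b/m}\bigr)^D-1\ge(cm^{\eta/4})^D-1.
\]
This is impossible for large \(m\), since \(D\eta/4>15\).
\end{proof}

\subsection{Amplification by repeated random columns}
The proposition does not say in which direction orthogonality was lost. A random column, supplied twice, detects and amplifies the loss wherever it lies.

\begin{lm}[A repeated column]\label{lm:pair}
Fix \(Q_k\) with \(k\le m^{0.6}\), \(\delta_k\le1/2\), and \(\omega_k\ge\sigma m^{14}\). Continue MGS2 with \(a_{k+1}=a_{k+2}=a\), where \(a\) is uniform on the unit sphere and independent of the noise. With probability \(1-O(1/m)\), either \(\delta_{k+2}>1/2\) or
\[
\omega_{k+2}\ge\frac{\|K_k^2\|}{\sigma m^3}\qquad\text{and}\qquad \|K_{k+2}^2\|\ge\frac{\omega_k^3}{m^{10}\,\omega_{k+2}}.
\]
\end{lm}

\begin{proof}
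Here we omit the index \(k\), and we work on \(\{\delta_{k+2}\le1/2\}\). Put \(M=\Pi P=P\Pi\), so that \(\Pi=P^\perp+M\). Since \(Q^TM=-KQ^T\), the norms of \(M^j\) and \(K^j\) agree within a factor \(2\). By \eqref{trunc} and \(U=K(I+U^T)\),
\[
c\omega/\log m\le\|K\|\le2\omega.
\]
Successive applications of Pythagoras' theorem give \(\|\Pi v\|^2=\|v\|^2-\|SQ^Tv\|^2\). Since \(\sigma_{\min}(S)\ge1/(1+\omega)\), it follows that \(\|M\|\le1-c/\log^2m\).

With probability \(1-O(1/m)\), the four new noise vectors have norm at most \(2\sqrt m\), and
\[
\|Pa\|\le m^{-1/6},\qquad \|M^ja\|\ge\|M^j\|/m^2\quad(j=1,2).
\]
The first copy of \(a\) then produces
\[
q=\lambda(P^\perp a+M^2a)+O(\eps),\qquad \lambda=1+O(m^{-1/3}).
\]
For the second copy, \(v_1=(I-qq^T)\Pi a+O(\eps)\). With \(\mu=\lambda q^T\Pi a\), this gives
\[
Pv_1=(I-\mu M)Ma+O(\eps),\qquad \|v_1\|\le\|\Pi a-q/\lambda\|+O(\eps)\le2\|Ma\|+O(\eps).
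\]
Because \(|\mu|\le\lambda\), we have \(\sigma_{\min}(I-\mu M)\ge c/\log^2m\). Since \(\eps\le\omega m^{-13}\), it follows that
\begin{equation}\label{v1}
\omega/m^3\le\|v_1\|\le3\|Ma\|\le\min\{3m^{-1/6},12\omega\}.
\end{equation}
The second pass gives
\[
Pv_2=Mv_1-(q^T\Pi v_1)Pq+O(\eps\|v_1\|)=(I-\mu M)M^2a+O(m^{-1/6}\|M^2a\|)+O(\eps\omega).
\]
By \eqref{basic}, \(\|v_2\|\le17\eps\), so \(\|Pv_2\|\le25\eps\omega_{k+2}\). Therefore
\(c\|K^2\|/(m^2\log^2m)\le C\eps\omega_{k+2}\), which proves the first inequality.

For the second, let \(u=u_{k+2}\), and let \(u_*=q^Tq_{k+2}\) be its last entry. Apply (G3), with \(t=1/m\), to the dependence of \(q^Tv_2\) and \(K_{k+1}Q_{k+1}^Tv_2\) on \(y_{k+2}'\). We have \(\sigma\|v_1\|/\|v_2\|\ge\omega/(17m^{7/2})\) by \eqref{v1}, and \(\|K_{k+1}Q_{k+1}^T\|\ge c\omega/\log m\). Outside an event of probability \(2/m\), we obtain
\[
|u_*|\ge2\omega/m^5,\qquad \|K_{k+1}u\|\ge\omega^2/m^5.
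\]
Block multiplication shows that, for some scalar \(\xi\),
\[
K_{k+2}e_{k+2}=\begin{bmatrix}u\\0\end{bmatrix},\qquad K_{k+2}^2e_{k+2}=\begin{bmatrix}K_{k+1}u+\xi u\\0\end{bmatrix}.
\]
The last row of \(K_{k+1}\) is zero, so \(|\xi u_*|\le\|K_{k+2}^2\|\). Hence
\[
\|K_{k+1}u\|\le\|K_{k+2}^2\|+|\xi|\|u\|\le2\|K_{k+2}^2\|\,\|u\|/|u_*|.
\]
Since \(\|u\|\le\omega_{k+2}\), the second inequality follows.
\end{proof}

Combining the two stages gives the failure of MGS2.

\begin{thm}[Twice is not enough for MGS]\label{thm:mgs2}
For every \(\eta>0\) there is \(C_\eta\ge5\) with the following property. If \(m^{1/2+\eta}\le n\le m\) and \(e^{-\sqrt m}\le\sigma\le m^{-C_\eta}\), then there is a deterministic \(A\in\R^{m\times n}\) on which MGS2 gives
\[
\|I-Q_n^TQ_n\|>1/2\qquad\text{w.h.p.}
\]
\end{thm}

\begin{proof}
We may assume \(\eta\le1/10\). Take the \(n_2\) columns of Proposition~\ref{prp:seed}, followed by \(2b\) independent pairs as in Lemma~\ref{lm:pair}. This uses \(n_2+4b\le m^{1/2+\eta}\) columns, and the remaining columns are arbitrary. W.h.p. \(\omega_{n_2}>\sigma m^{14}\), and the conclusion of the lemma holds for every pair at which its hypotheses hold.

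Suppose that \(\delta_{n_2+4b}\le1/2\). Consider two consecutive pairs following column \(k\). Either \(\omega_{k+2}\ge3\omega_k\), or the two inequalities of the lemma give
\[
\omega_{k+4}\ge\frac{\|K_{k+2}^2\|}{\sigma m^3}\ge\frac{\omega_k^2}{3\sigma m^{13}}\ge3\omega_k.
\]
Thus \(\omega_{n_2+4b}\ge3^b\sigma m^{14}\ge m^{14}\), contrary to \eqref{trunc}. The random columns are independent of the noise. By averaging, some fixed choice of them makes the probability of \(\delta_n>1/2\) at least as large.
\end{proof}

Since the positive results hold for every input, they hold for this one.

\begin{cor}[A second pass can be harmful]
Let \(n=o(m)\), and let \(A\) and \(\sigma\) be as in Theorem~\ref{thm:mgs2}. W.h.p., MGS with one pass gives \(\delta_n=O(\sqrt{n/m})=o(1)\), with two passes gives \(\delta_n>1/2\), and with three passes gives \(\delta_n=O(\sigma\sqrt n)\).
\end{cor}

\begin{proof}
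Apply Theorems~\ref{thm:one}, \ref{thm:mgs2}, and~\ref{thm:enough}.
\end{proof}

\section{Summary}\label{sec:summary}
Table~\ref{tab} lists the results. Running one-pass MGS twice has the same leading cost as MGS2. The table shows that the order in which this work is done matters for singular input.

\begin{table}[ht]
\centering\small
\caption{High-probability behavior in model \eqref{model}, for the ranges of \(\sigma\) in the theorems.}\label{tab}
\begin{tabular}{@{}llllc@{}}
\toprule
Algorithm & Input & Columns & Loss of orthogonality & Theorem\\
\midrule
MGS, one pass & every matrix & \(n\le cm\) & \(O(\nu/\sqrt m)\) & \ref{thm:one}\\
MGS, run twice & every matrix & \(n\le cm\) & \(O(\sigma\nu)\) & \ref{thm:one}\\
CGS2, MGS2 & every matrix & \(n\le c\sqrt m\) & \(O(\sigma\nu)\) & \ref{thm:enough}\\
CGS2 & identical columns & \(n\ge(\pi/2+\eta)\sqrt m\) & \(>1/2\) & \ref{thm:rankone}\\
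CGS2 & numerical rank \(r\) & \(n\ge Cr\sqrt m\log^2(1/\sigma)\) & \(>1/2\) (Frobenius) & \ref{thm:lowrank}\\
MGS2 & some matrix & \(n\ge m^{1/2+\eta}\) & \(>1/2\) & \ref{thm:mgs2}\\
Three passes & every matrix & \(n\le m\) & \(O(\sigma\nu)\) & \ref{thm:enough}\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and future research}
Under isotropic Gaussian noise, the hypothesis of numerical nonsingularity can be removed from the principle that twice is enough up to \(m^{1/2+o(1)}\) columns, and no further. For CGS2 the threshold is of exact order \(\sqrt m\). A third pass removes the restriction for both variants.

The results are asymptotic, and the constants have not been optimized. For MGS2, we have not determined the factor \(m^{o(1)}\) in the threshold, nor which naturally occurring matrices cause failure. For CGS2, the best dependence on the rank in Theorem~\ref{thm:lowrank} remains open. It would also be valuable to find the corresponding thresholds for stochastic rounding, where the errors are not isotropic and their variances depend on the data.

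\begin{thebibliography}{99}\small
\bibitem{APS} Y. Abbasi-Yadkori, D. P\'al, and C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{Advances in Neural Information Processing Systems} 24, 2011.
\bibitem{Abdelmalek} N. N. Abdelmalek. Round off error analysis for Gram--Schmidt method and solution of linear least squares problems. \emph{BIT} 11, 1971.
\bibitem{Anderson} T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6, 1955.
\bibitem{BG} O. Balabanov and L. Grigori. Randomized Gram--Schmidt process with application to GMRES. \emph{SIAM J. Sci. Comput.} 44, 2022.
\bibitem{Bjorck} \AA. Bj\"orck. Solving linear least squares problems by Gram--Schmidt orthogonalization. \emph{BIT} 7, 1967.
\bibitem{BP} \AA. Bj\"orck and C. C. Paige. Loss and recapture of orthogonality in the modified Gram--Schmidt algorithm. \emph{SIAM J. Matrix Anal. Appl.} 13, 1992.
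\bibitem{Bolthausen} E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.} 325, 2014.
\bibitem{DGKS} J. W. Daniel, W. B. Gragg, L. Kaufman, and G. W. Stewart. Reorthogonalization and stable algorithms for updating the Gram--Schmidt QR factorization. \emph{Math. Comp.} 30, 1976.
\bibitem{DS} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~I, North-Holland, 2001.
\bibitem{Dexter} G. Dexter, C. Boutsikas, L. Ma, I. C. F. Ipsen, and P. Drineas. Stochastic rounding implicitly regularizes tall-and-thin matrices. arXiv:2403.12278, 2024.
\bibitem{GL} L. Giraud and J. Langou. When modified Gram--Schmidt generates a well-conditioned set of vectors. \emph{IMA J. Numer. Anal.} 22, 2002.
\bibitem{GLR} L. Giraud, J. Langou, and M. Rozlo\v{z}n\'ik. The loss of orthogonality in the Gram--Schmidt orthogonalization process. \emph{Comput. Math. Appl.} 50, 2005.
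\bibitem{GLRE} L. Giraud, J. Langou, M. Rozlo\v{z}n\'ik, and J. van den Eshof. Rounding error analysis of the classical Gram--Schmidt orthogonalization process. \emph{Numer. Math.} 101, 2005.
\bibitem{LLM} A. Lotfi, J. Langou, and M. Meysami. Probabilistic analysis of least squares, orthogonal projection, and QR factorization algorithms subject to Gaussian noise. arXiv:2409.18905, 2024.
\bibitem{Parlett} B. N. Parlett. \emph{The Symmetric Eigenvalue Problem}. Prentice-Hall, 1980.
\bibitem{Ruhe} A. Ruhe. Numerical aspects of Gram--Schmidt orthogonalization of vectors. \emph{Linear Algebra Appl.} 52/53, 1983.
\bibitem{SST} A. Sankar, D. A. Spielman, and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. \emph{SIAM J. Matrix Anal. Appl.} 28, 2006.
\bibitem{Shao} M. Shao. Householder orthogonalization with a non-standard inner product. arXiv:2104.04180, 2021.
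\bibitem{Stewart} G. W. Stewart. Block Gram--Schmidt orthogonalization. \emph{SIAM J. Sci. Comput.} 31, 2008.
\end{thebibliography}
\end{document}
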